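# Hidden Ledgers: Weights Can Reveal a Training Set That Queries Cannot Detect

Claude

*Autonomous unpublished manuscript*

## Abstract

Does releasing a model's weights expose more of its training data than answering queries to it? An influential analysis of membership inference concludes that it does not. Later work disputes this conclusion without ruling out an equally strong query-based attack. We settle the question for ordinary stochastic gradient descent (SGD) with an all-or-nothing separation. We consider networks with a wide linear embedding of a $d$-dimensional input and a narrow head, trained on $n=d^\alpha$ examples from a secret standard initialization. For every $1<\alpha<2$, all black-box attacks have membership advantage $o(1)$, while a polynomial-time white-box attack has advantage $1-o(1)$. The exponent $2$ is optimal. For a bag-of-words classifier, the weights yield verbatim all but a vanishing fraction of the training inputs. For linear regression, the separation holds at nearly optimal test error, against a black-box adversary who knows the learned function exactly. The cause is that SGD records a weighted second moment of the data in the factorization of two consecutive linear layers, which queries cannot see.

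## 1 Introduction

A developer who trains a model on sensitive data can publish its weights or serve it through a query interface. Privacy audits often use queries alone, most commonly to test whether a given example was in the training set (Shokri et al., 2017). It therefore matters whether a model that resists every such audit is also safe to publish.

Sablayrolles et al. (2019) gave an influential positive answer. If the parameters follow a Gibbs distribution for the training loss, the optimal membership attack uses them only through the loss. This view persists: a recent review confines itself to black-box attacks partly because it regards them as nearly as effective as white-box ones (Jebreel et al., 2026). Suri et al. (2024) questioned the Gibbs assumption. From a model of SGD near a minimum, they derived an optimal attack that involves gradients and Hessians.

That analysis leaves the comparison open. A black-box adversary can query far more than the loss at one point, and can often recover the entire function. A separation needs a lower bound against all such adversaries and a successful attack on the weights, for the same honest training procedure.

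We obtain both by building on an idea of Bakman et al. (2026). They observe that the factorization of two consecutive linear layers is invisible to queries, affects the next gradient step, and can hide more as the network grows. They choose this factorization adversarially to conceal misalignment. We show that **SGD itself writes the training data into it**. When the function has about $d$ parameters, the factorization keeps about $d^2$ usable statistics of the data, which we call the *ledger*.

Section 2 decodes the ledger and proves the separation and its optimal range. Section 3 gives two fully specified examples, including verbatim reconstruction. Section 4 shows that single fine-tuning steps expose the ledger without access to the weights.

## 2 Theoretical Findings: Separating White-Box from Black-Box Access

Throughout, $d\to\infty$ and $n=\lceil d^\alpha\rceil$ for a fixed $\alpha>1$. "With high probability" means with probability $1-o(1)$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. The matrix $\operatorname{off}(M)$ is $M$ with its diagonal set to zero.

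### 2.1 Training and Access Models

The model is
$$f(x)=F_\phi(AWx),\qquad W\in\mathbb R^{h\times d},\quad A\in\mathbb R^{k\times h},\quad \phi\in\mathbb R^p,$$
where $d\le h\le d^{O(1)}$. The head $F_\phi$ is either the identity (with $k=1$) or a scalar-valued ReLU network of constant depth.

The initialization is independent of the data. Either $W_0$ has orthonormal columns (Saxe et al., 2014), or it has independent $N(0,1/h)$ entries and $h\ge n^4$.

The examples $z_i=(x_i,y_i)$, $i\le n$, are i.i.d. SGD makes one or more passes over them, in orders independent of the data, for $T$ steps in total. We use $i,j$ to index examples and $t,r$ to index steps, so $x_t$ is the input used at step $t$. Let $\delta_t\in\mathbb R^k$ be the gradient of that step's loss with respect to $A_tW_tx_t$. Then
$$W_{t+1}=W_t-\eta A_t^\top\delta_tx_t^\top,\qquad A_{t+1}=A_t-\eta\,\delta_t(W_tx_t)^\top. \tag{1}$$
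The head is trained at the same time. The *weight* of example $i$ is
$$w_i=\sum_{t:\ \text{step }t\text{ uses example }i}\|\delta_t\|^2 .$$

**Definition 2.1 (Regular training).** Training is *regular* if, for some deterministic $\Lambda=d^{o(1)}$, the following hold with high probability.

1. The number of passes, $k$ and $p/d$ are at most $\Lambda$, and $1/\Lambda\le\eta n\le\Lambda$.
2. At all times, $\|W_t\|$, $\|A_t\|$, $\|\delta_t\|$ and $\|\phi_t\|_\infty$ are at most $\Lambda$.
3. All but $o(n)$ examples have $w_i\ge1/\Lambda$.

We may take $\Lambda\ge\log d$. We write $a\lesssim a'$ if $a\le\Lambda^Ca'$ for a constant $C$ and all large $d$. Regularity is proved, rather than assumed, for the examples in Section 3.

**Definition 2.2 (Spread inputs).** The input distribution is *spread* if, for a constant $C_0$:

1. $\|x\|^2\le C_0d$ with probability $1-d^{-\omega(1)}$, and $\|\mathbb Exx^\top\|\le C_0$;
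2. $\mathbb E(x^\top Bx)^2\le C_0\|B\|_F^2$ for every $B$ with zero diagonal;
3. $\|\operatorname{off}(xx^\top)\|_F\ge d/C_0$ with high probability.

The standard Gaussian and the uniform distribution on $\{\pm1\}^d$ are spread. For both, condition 2 holds with constant $2$.

**Definition 2.3 (Access and advantage).** Fix a precision $b$ with $b/\log d\to\infty$.

- A *black-box* adversary makes up to $2^b$ adaptive queries $x$ with $\|x\|\le2^b$. It receives $f_T(x)$ plus independent $N(0,4^{-b})$ noise.
- A *white-box* adversary receives each final weight plus independent $N(0,4^{-b})$ noise.

The adversary is also given a challenge example. Its *membership advantage* is the probability that it accepts a uniformly chosen training example, minus the probability that it accepts a fresh example.

**Remark 2.4.** The noise models numerical precision, and Theorem 3.2 removes it on the black-box side. Our impossibility results allow unlimited computation. Our attacks know $d$, $n$ and $\eta$. They do not know the initialization, the order of the examples, the labels, or the other training points.

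### 2.2 Main Theoretical Results

We give short proof sketches here and complete proofs in Appendices A and B. Define the ledger
$$H=\sum_{i=1}^nw_iX_i,\qquad X_i=\operatorname{off}(x_ix_i^\top).$$
Its natural scale in Frobenius norm is $d\sqrt n$. For $1<\alpha<2$, put
$$\kappa=\tfrac18\min\{2-\alpha,\ (\alpha-1)/2\}.$$

**Theorem 2.5 (Recovery of the Ledger).** Let training be regular, let the inputs be spread, and let $1<\alpha<2$. A polynomial-time algorithm, given the off-diagonal entries of $W_T^\top W_T$ to within $d^{-4}$, outputs $\widehat H$ such that with high probability
$$\|\widehat H-H\|_F\lesssim d^{-3\kappa}\cdot d\sqrt n .$$

*Proof sketch.* Gradient flow conserves $WW^\top-A^\top A$. A discrete step changes it by two rank-one terms of order $\eta^2$, one from the forward pass and one from the backward pass. The backward terms stay close to a subspace of dimension about $n/d=o(d)$. The forward terms sum to a weighted second moment of the data. Clipping singular values suppresses the former and preserves the latter. ∎

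**Remark 2.6.** The proof uses only the bound on $\delta_t$, and never that $\delta_t$ is a gradient. It therefore covers regular runs in which later passes skip examples or perform gradient ascent on them. Ascent on an example increases its weight in the ledger.

**Theorem 2.7 (Separation).** Let training be regular and let the inputs be spread.

1. Every black-box adversary has advantage at most $d^{o(1)}\sqrt{db/n}+o(1)$.
2. If $1<\alpha<2$, a polynomial-time white-box adversary has advantage $1-o(1)$.

*Proof sketch.* The function is described by about $db$ bits, which cannot carry much information about most of $n$ independent examples. The white-box adversary thresholds $x^\top\widehat Hx$. A training input contributes about $w_id^2$ to its own score, while all other examples together contribute about $d\sqrt n$. ∎

**Remark 2.8.** For any constant $c<\alpha-1$, the black-box advantage is $o(1)$ even with $2^{d^c}$ queries answered to $d^c$ bits.

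**Theorem 2.9 (Capacity of the Weights).** Under regular training, every white-box adversary has advantage at most $d^{o(1)}\sqrt{d^2b/n}+o(1)$, even if it knows the initialization.

Thus, at precision $b=d^{o(1)}$, white-box membership inference has its threshold exactly at $\alpha=2$. Increasing the width beyond $d$ does not move it.

## 3 Concrete Results: Reconstruction and Exact Queries

We now take the two-layer linear network $f(x)=a^\top Wx$ with $\|a_0\|\le1/2$, and write $v=W^\top a$. Proofs are in Appendix C.

In the first example, a document is a uniformly random set $S$ of $s$ words from a vocabulary of size $d$, encoded as $x=\sqrt d\,\mathbf 1_S$. The network sums word embeddings and applies a linear classifier, as in fastText (Joulin et al., 2017).

**Theorem 3.1 (Reconstruction without Detectability).** Fix $1<\alpha<2$ and an integer $s\ge8/(2-\alpha)^2$. Let the labels $y\in\{\pm1\}$ have any conditional distribution given $x$. Train with the logistic loss for a constant number of passes, with $1\le\eta n\le\sqrt{\log d}$. Let $b\le d^c$ for a constant $c<\alpha-1$. Then training is regular, the inputs are spread, and the following hold.

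1. A polynomial-time white-box adversary, given no challenge, outputs a list of at most $n+o(n)$ documents. With high probability the list contains $n-o(n)$ of the training documents.
2. Every black-box adversary has membership advantage $o(1)$. Any list of at most $2n$ documents that it outputs contains $o(n)$ training documents in expectation.

*Proof sketch.* Here $H$ is a weighted word co-occurrence graph. Each document is an $s$-clique, and there are almost no other $s$-cliques. A maximal edge-disjoint packing of cliques tolerates the errors in $\widehat H$. ∎

The second example shows that the separation requires neither poor learning nor limited query precision.

**Theorem 3.2 (Separation against Exact Queries).** Fix $1<\alpha<2$. Let $x\sim N(0,I_d)$ and $y=v_\star^\top x+\xi$, where $\|v_\star\|\le1$ and $\xi\sim N(0,1)$ is independent of $x$. Train with the loss $\frac12(f(x)-y)^2$ for one pass, with $\eta=(\log n)/n$. Then training is regular, and the following hold.

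1. With high probability the excess risk satisfies $\|v_T-v_\star\|^2\le d^{1+o(1)}/n$.
2. An adversary who knows the function $f_T$ **exactly** has membership advantage $o(1)$.
3. A polynomial-time white-box adversary has membership advantage $1-o(1)$.

The risk in part 1 matches the minimax rate $d/n$ up to the factor $d^{o(1)}$.

## 4 Concrete Results: One Gradient Step Opens the Ledger

Bakman et al. (2026) show that a gradient step makes a hidden factorization observable. Here this turns a fine-tuning service into a substitute for the weights.

**Theorem 4.1 (Fine-Tuning Access).** In either setting of Section 3, suppose a black-box adversary may also obtain copies of the final model, each updated by one step of size $\eta$ on a chosen example, and query them. Then $d$ such updates and $d^2+d$ queries suffice for the white-box conclusions of Theorems 3.1 and 3.2.

*Proof.* Expanding (1), a step on input $x$ gives
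$$v^+=v-\eta\delta\,(W^\top W+\|a\|^2I)x+\eta^2\delta^2(v^\top x)x. \tag{2}$$
Read $v$ by querying the coordinate vectors. For each coordinate $u$, update a copy on $x=e_u$, with the label in $\{\pm1\}$ opposite to the estimated sign of $v_u$. With high probability $|\delta|\ge1/3$, and $\delta$ is known to within $d^{-\omega(1)}$. For $u'\ne u$, equation (2) gives
$$v^+_{u'}-v_{u'}=-\eta\delta\,(W^\top W)_{u'u}.$$
So all off-diagonal entries of $W_T^\top W_T$ are obtained to within $d^{-\omega(1)}$. Both white-box attacks use only these entries, through Theorem 2.5. ∎

## 5 Connection to Existing Works

The closest works on our question are Sablayrolles et al. (2019) and Suri et al. (2024). Each derives an optimal attack from a model of the distribution of the trained parameters. We analyze the discrete SGD iterates and bound every query-based attack. White-box attacks have been studied empirically by Nasr et al. (2019), Leino and Fredrikson (2020), and Cretu et al. (2024). Michel et al. (2026) exploit sequences of model snapshots, whereas we use only the final one.

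Data can be stored in weights deliberately, through malicious training code (Song et al., 2017) or a corrupted initialization (Feng and Tramèr, 2024). Reconstruction from honestly trained networks has been studied when the network fits its training set (Haim et al., 2022; Loo et al., 2024). Those reconstruction results do not assert that the function resists membership inference.

The use of a factorization as hidden storage that a gradient step can read comes from Bakman et al. (2026). Conservation of $WW^\top-A^\top A$ under gradient flow is known (Arora et al., 2018; Du et al., 2018), as is its violation at order $\eta^2$ by discrete steps (Kunin et al., 2021; Ziyin et al., 2024). Our contribution is to decode individual examples from this violation without knowing the initialization or the trajectory.

Our membership score is a tracing attack in the style of Homer et al. (2008) and Dwork et al. (2015). Lemma B.1 is a standard information argument (Xu and Raginsky, 2017; Bu et al., 2020). Bresler et al. (2024) study the recovery of random hypergraphs from their graph projections. We use an elementary version that tolerates corrupted edges.

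## 6 Limitations and Discussion

The separation concerns networks that begin with two consecutive linear maps, with embedding width at least $d$. It does not say that every architecture has such a gap. If the function determines the weights, unlimited exact queries are as informative as the weights.

For ReLU heads, regularity is a hypothesis, and we verify it only for the linear heads of Section 3. We treat batch size one without momentum or weight decay. Gaussian initialization requires a large polynomial width, while orthogonal initialization works already at $h=d$.

This particular leak has a simple remedy. Before release, replace $(A,W)$ by $(AWQ^\top,Q)$ for a fixed matrix $Q$ with orthonormal columns. The function is unchanged, and the rounding argument for Theorem 2.7(1) then applies to the released weights.

## 7 Conclusion and Future Work

A model trained by ordinary SGD can defeat every black-box membership test while its weights disclose almost all of its training inputs. For the networks studied here, the membership gap extends from $n\approx d$ to $n\approx d^2$ and no further. Natural next cases are mini-batches, adaptive optimizers, and the factored matrices in attention layers and low-rank adapters.

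## Impact Statement

These results show that a query-based privacy audit is not sufficient grounds for releasing weights or offering fine-tuning. The attacks are proved for idealized data distributions, and Section 6 gives a countermeasure.

## Appendix A. Proofs of Theorem 2.5 and Theorem 2.7(2)

In this appendix $1<\alpha<2$ and $\varepsilon=d/n$, so $\eta d\lesssim\varepsilon$ and $\eta^2Td\lesssim\varepsilon$.

We condition the law of each example on $\|x\|^2\le C_0d$. This changes the law of the experiment by $o(1)$ in total variation and at most doubles the moment bounds in Definition 2.2. We work on the event in Definition 2.1, where $\max_iw_i\lesssim1$.

Both initializations satisfy, with high probability,
$$\|W_0^\top W_0-I\|_*\le\varepsilon^2. \tag{3}$$
In the Gaussian case this follows from the standard bound $\|W_0^\top W_0-I\|=O(\sqrt{d/h})$ and $h\ge n^4$.

We use three standard facts. In them, $\zeta_i$ are independent uniform signs.

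- **Matrix Chernoff** (Tropp, 2015, Chapter 5). Let $Z$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $R$, with $\|\mathbb EZ\|\le\mu$. Then $\mathbb E\|Z\|\le2\mu+R\log d$, and $\Pr(\|Z\|\ge\theta)\le d\,2^{-\theta/R}$ for $\theta\ge2e\mu$.
- **Matrix Khintchine** (Tropp, 2015, Chapter 4). For fixed symmetric $d\times d$ matrices $M_i$, we have $\mathbb E\|\sum\zeta_iM_i\|\le(2\log(2d)\,\|\sum M_i^2\|)^{1/2}$.
- **Symmetrization and contraction** (Ledoux and Talagrand, 1991). For i.i.d. $X_1,\dots,X_m$ and a bounded set $\mathcal B$ of matrices,
$$\mathbb E\sup_{B\in\mathcal B}\sum_i|\langle B,X_i\rangle|\le m\sup_{B\in\mathcal B}\mathbb E|\langle B,X_1\rangle|+2\,\mathbb E\sup_{B\in\mathcal B}\Big\langle B,\sum_i\zeta_iX_i\Big\rangle. \tag{4}$$

### A.1 What SGD Writes into the Embedding

**Lemma A.1.** Let $\Sigma=\sum_iw_ix_ix_i^\top$. With high probability,
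$$\eta^{-2}(I-W_T^\top W_T)=\Sigma+L+E,\qquad \operatorname{rank}L\lesssim n/d,\qquad\|E\|_*\lesssim d^2 .$$

*Proof.* Write $M\equiv M'$ if $M-M'$ is the sum of a matrix of rank $\lesssim n/d$ and a matrix of nuclear norm $\lesssim\varepsilon^2$. This relation survives a bounded number of additions, and of multiplications by matrices of norm $\lesssim1$. Put $g_t=A_t^\top\delta_t$.

**Step 1: Divide time into blocks.** Split each pass into $\lceil n/d\rceil$ consecutive blocks of length at most $d$. There are $\lesssim n/d$ blocks in total, and the inputs within a block are independent. By matrix Chernoff and a union bound, with high probability the Gram matrix $G$ of the inputs in each block has $\|G\|=O(d\log d)$.

Hence, for any vectors $q_t$ and any set $J$ of steps within one block,
$$\Big\|\sum_{t\in J}q_tx_t^\top\Big\|_F\le\|G\|^{1/2}\Big(\sum_{t\in J}\|q_t\|^2\Big)^{1/2}\lesssim d\max_t\|q_t\|. \tag{5}$$

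The strictly upper triangular part of $G$ has norm at most $\lceil\log_2d\rceil\|G\|\lesssim d$. To see this, split it dyadically into $\lceil\log_2d\rceil$ matrices, each consisting of submatrices of $G$ with disjoint rows and disjoint columns.

**Step 2: The second layer moves little within a block.** Let $t$ lie in the block starting at $t_0$. By (1),
$$A_t-A_{t_0}=-\eta\Big(\sum_{t_0\le r<t}\delta_rx_r^\top\Big)W_{t_0}^\top-\eta\sum_{t_0\le r<t}\delta_r\big((W_r-W_{t_0})x_r\big)^\top .$$
The first term has Frobenius norm $\lesssim\varepsilon$ by (5). For the second term,
$$(W_r-W_{t_0})x_r=-\eta\sum_{t_0\le r'<r}g_{r'}\langle x_{r'},x_r\rangle .$$
The triangular bound gives $\sum_r\|(W_r-W_{t_0})x_r\|^2\lesssim\eta^2d^2\cdot d\lesssim\varepsilon^2d$. By Cauchy–Schwarz, the second term has Frobenius norm $\lesssim\eta\sqrt d\cdot\varepsilon\sqrt d\lesssim\varepsilon^2$. Therefore $\|A_t-A_{t_0}\|_F\lesssim\varepsilon$.

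**Step 3: Project out the backward directions.** The rows of $A_{t_0}$, over all block starts $t_0$, span a subspace of $\mathbb R^h$ of dimension $\lesssim n/d$. Let $\Pi$ project onto its orthogonal complement. Then $M\equiv\Pi M\Pi$ for every $h\times h$ matrix $M$, and Step 2 gives $\|\Pi g_t\|\lesssim\varepsilon$.

Apply (5) with $q_t=\Pi g_t$. Each block, or part of a block, changes $\Pi W$ by $\lesssim\varepsilon^2$ in Frobenius norm. Summing over the $\lesssim1/\varepsilon$ blocks,
$$\|\Pi(W_t-W_0)\|_F\lesssim\varepsilon\qquad\text{for all }t\le T. \tag{6}$$

**Step 4: Sum the changes in imbalance.** Let $\Delta_t=W_tW_t^\top-A_t^\top A_t$. When (1) is substituted, the terms linear in $\eta$ cancel, leaving exactly
$$\Delta_{t+1}-\Delta_t=\eta^2\|x_t\|^2g_tg_t^\top-\eta^2\|\delta_t\|^2(W_tx_t)(W_tx_t)^\top. \tag{7}$$
Sum over $t$ and multiply by $\Pi$ on both sides. The first sum is positive semidefinite, with trace $\lesssim\eta^2Td\,\varepsilon^2\lesssim\varepsilon^3$.

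In the second sum, replace $\Pi W_tx_t$ by $\Pi W_0x_t$. Both vectors have norm $\lesssim\sqrt d$, and by (6) they differ by $\lesssim\varepsilon\sqrt d$. The total change in nuclear norm is therefore $\lesssim\eta^2Td\,\varepsilon\lesssim\varepsilon^2$. Since $A_0$ and $A_T$ have rank at most $k$,
$$W_TW_T^\top\equiv W_0(I-\eta^2\Sigma)W_0^\top. \tag{8}$$

**Step 5: Eliminate the unknown initialization.** Let $U=\Pi(W_T-W_0)$. Then $W_T\equiv W_0+U$ and $\|U\|_F^2\lesssim\varepsilon^2$. Using (3) and the inequality $\|MM'\|_*\le\|M\|_F\|M'\|_F$,
$$W_T^\top W_T\equiv I+W_0^\top U+U^\top W_0\equiv(I+W_0^\top U)(I+U^\top W_0)\equiv W_0^\top W_TW_T^\top W_0 .$$
By (8), (3) and $\|\eta^2\Sigma\|\lesssim\varepsilon$, the last matrix is $\equiv I-\eta^2\Sigma$. Dividing by $\eta^2$ proves the lemma, because $\varepsilon^2/\eta^2\lesssim d^2$. ∎

### A.2 Bounds That Hold for All Weights

The weights $w_i$ depend on the data through the whole trajectory. We avoid analyzing this dependence by proving bounds that hold for all bounded weights at once.

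**Lemma A.2.** With high probability, for all $B\in\mathbb R^{d\times d}$ and all $c\in[-1,1]^n$,
$$\sum_i|\langle B,X_i\rangle|\lesssim n\|B\|_F+\sqrt{nd}\,\|B\|_*, \tag{9}$$
$$\sum_i|\langle B,X_i\rangle|\lesssim d\sqrt n\,\|B\|_F, \tag{10}$$
$$\sum_i\Big|\sum_{j\ne i}c_j\langle X_i,X_j\rangle\Big|\lesssim d\,n^{3/2}. \tag{11}$$

*Proof.* Spreadness gives $\mathbb E\langle B,X_1\rangle^2=O(\|B\|_F^2)$. Since $\|\operatorname{off}(M)\|\le2\|M\|$, matrix Khintchine followed by matrix Chernoff gives
$$\mathbb E\Big\|\sum_i\zeta_iX_i\Big\|=O\big(\sqrt{nd\log d}\big).$$
Apply (4) to the set $\{B:\|B\|_F\le1,\ \|B\|_*\le\sqrt{n/d}\}$. The expected supremum is $O(n\sqrt{\log d})$. Markov's inequality and homogeneity give (9).

This set contains the Frobenius ball of radius $\sqrt n/d$, because $\|B\|_*\le\sqrt d\|B\|_F$ and $n\le d^2$. Hence
$$\mathbb E\sup_{\|B\|_F\le1}\sum_i|\langle B,X_i\rangle|=\mathbb E\sup_{c}\Big\|\sum_ic_iX_i\Big\|_F=O\big(d\sqrt{n\log d}\big), \tag{12}$$
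which gives (10).

For (11), let $J$ be a uniformly random subset of $[n]$. For any signs $\sigma_i$,
$$\sum_{i\ne j}\sigma_ic_j\langle X_i,X_j\rangle=4\,\mathbb E_J\sum_{i\in J}\sigma_i\langle X_i,B_c\rangle,\qquad B_c=\sum_{j\notin J}c_jX_j .$$
It therefore suffices to bound $\mathbb E\sup_c\sum_{i\in J}|\langle X_i,B_c\rangle|$ for each fixed $J$. Apply (4) conditionally on $(X_j)_{j\notin J}$, and then take expectations. The first term is $O(n\cdot d\sqrt{n\log d})$ by (12). The second term is
$$2\sum_{j\notin J}\mathbb E\Big|\Big\langle X_j,\sum_{i\in J}\zeta_iX_i\Big\rangle\Big|=O(n\cdot d\sqrt n),$$
since $\mathbb E\langle X_i,X_j\rangle^2=O(d^2)$ for $i\neq j$. Markov's inequality gives (11). ∎

### A.3 Proof of Theorem 2.5

**The decoder.** Let $Y$ be $-\eta^{-2}$ times the supplied off-diagonal entries, and put $\lambda=d^\kappa\sqrt{nd}$. Let $\operatorname{clip}(M)$ replace each singular value $\sigma$ of $M$ by $\min\{\sigma,\lambda\}$. This is the Frobenius projection onto the convex set $\{\|M\|\le\lambda\}$, so it is $1$-Lipschitz in Frobenius norm.

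Write the coordinates in binary. For each of the $\lceil\log_2d\rceil$ bit positions $l$, let $M^{(l)}$ denote the submatrix of $M$ whose rows have bit $l$ equal to $0$ and whose columns have bit $l$ equal to $1$. These submatrices contain no diagonal entries.

For each pair of distinct coordinates, take the first bit $l$ at which they differ. Copy the corresponding entry of $\operatorname{clip}(Y^{(l)})$ to both symmetric positions of $\widehat H$. Set the diagonal of $\widehat H$ to zero. Then
$$\|\widehat H-H\|_F^2\le2\sum_l\|\operatorname{clip}(Y^{(l)})-H^{(l)}\|_F^2 .$$
Fix $l$. By Lemma A.1, $Y^{(l)}=H^{(l)}+L+E$ with $\operatorname{rank}L\lesssim n/d$ and $\|E\|_*\lesssim d^2$. The error in the supplied entries is included in $E$, since its nuclear norm is at most $\eta^{-2}d^{3/2}d^{-4}\lesssim d^2$.

**Step 1: Clipping nearly preserves the ledger.** Put $H'=\operatorname{clip}(H^{(l)})$ and $B=H^{(l)}-H'$. Padding $B$ with zeros and applying (9),
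$$\|B\|_F^2+\lambda\|B\|_*=\langle B,H^{(l)}\rangle\le\Lambda^C\big(n\|B\|_F+\sqrt{nd}\,\|B\|_*\big).$$
For large $d$ we have $\lambda\ge\Lambda^C\sqrt{nd}$. Hence $\|B\|_F\lesssim n$.

**Step 2: Clipping suppresses the low-rank error.** Move into $L$ the singular components of $E$ that exceed $\lambda$. There are at most $\|E\|_*/\lambda$ of them, and the rest of $E$ has squared Frobenius norm at most $\lambda\|E\|_*$. Thus $Y^{(l)}=H'+L'+E'$, where
$$\rho:=\operatorname{rank}L'\lesssim n/d+d^2/\lambda,\qquad\|E'\|_F^2\lesssim n^2+\lambda d^2 .$$
Since $\|H'\|\le\lambda$, at most $\rho$ singular values of $H'+L'$ exceed $\lambda$. Therefore $\operatorname{clip}(H'+L')-H'$ has rank at most $2\rho$ and norm at most $2\lambda$. Its squared Frobenius norm is at most $8\rho\lambda^2$.

**Conclusion.** Combining the two steps with the Lipschitz property,
$$\|\operatorname{clip}(Y^{(l)})-H^{(l)}\|_F^2\lesssim n^2+\frac{\lambda^2n}{d}+\lambda d^2\lesssim nd^2\Big(d^{2\kappa}\frac n{d^2}+d^\kappa\sqrt{\frac dn}\Big)\lesssim d^{-6\kappa}nd^2 .$$
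The last step uses that $n/d^2$ and $\sqrt{d/n}$ are both $O(d^{-8\kappa})$. Summing over $l$ proves the theorem. ∎

### A.4 Proof of Theorem 2.7(2)

Since $h\le d^{O(1)}$ and $b/\log d\to\infty$, the noisy weights determine $W_T^\top W_T$ to within $d^{-\omega(1)}$ with high probability. The adversary computes $\widehat H$ and accepts a challenge input $x$ if $x^\top\widehat Hx\ge d^{2-\kappa}$.

**Fresh examples.** Taking $B=H$ in (10) gives $\|H\|_F\lesssim d\sqrt n$, so the same bound holds for $\widehat H$. A fresh $x$ is independent of $\widehat H$. By spreadness and Markov's inequality, it is accepted with conditional probability $\lesssim nd^2/d^{4-2\kappa}=O(d^{-6\kappa})$.

**Training examples.** We have
$$x_i^\top\widehat Hx_i-w_i\|X_i\|_F^2=\langle\widehat H-H,X_i\rangle+\sum_{j\ne i}w_j\langle X_i,X_j\rangle .$$
By (10), (11) and Theorem 2.5, the absolute value of this quantity, averaged over $i$, is $\lesssim d^{2-3\kappa}+d\sqrt n\lesssim d^{2-3\kappa}$. It is therefore below $d^{2-\kappa}$ for all but $o(n)$ indices.

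With high probability, all but $o(n)$ indices also satisfy
$$w_i\|X_i\|_F^2\ge\frac{d^2}{C_0^2\Lambda}\ge2d^{2-\kappa}.$$
Every index with both properties is accepted. ∎

## Appendix B. Proofs of Theorem 2.7(1) and Theorem 2.9

**Lemma B.1.** Let $z_1,\dots,z_m$ be i.i.d., and let $R$ be a random variable with mutual information $I(R;z_1,\dots,z_m)\le K$ nats. Any test that sees only $R$ and the challenge has advantage at most $\sqrt{K/(2m)}$ in distinguishing a uniformly chosen $z_i$ from a fresh example.

*Proof.* Independence gives $\sum_iI(R;z_i)\le K$. By Pinsker's inequality, the law of $(R,z_i)$ is within total variation $\sqrt{I(R;z_i)/2}$ of the product of its marginals. Average over $i$ and use concavity of the square root. ∎

In both proofs below, the rounded parameters are replaced by a fixed symbol if condition 2 of Definition 2.1 fails. This changes the advantage by $o(1)$.

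**Proof of Theorem 2.7(1).** The function $f_T$ is determined by the $kd+p\lesssim d$ entries of $(A_TW_T,\phi_T)$, each at most $\Lambda^2$ in absolute value. On this parameter set, and for $\|x\|\le2^b$, the value $f(x)$ is $d^{O(1)}2^b$-Lipschitz in the parameters.

Round each entry to $O(b)$ bits, so that every permitted query value changes by at most $2^{-2b}/n$. The rounded parameters $R$ have entropy $\lesssim db$.

Fix the trained model and the challenge. By the chain rule, the Kullback–Leibler divergence between the adversary's transcripts under the true and rounded models is at most
$$2^b\cdot\frac{(2^{-2b}/n)^2}{2\cdot4^{-b}}\le n^{-2}.$$
So the transcript can be simulated from $R$ and the challenge to within total variation $1/n$. Apply Lemma B.1. ∎

**Proof of Theorem 2.9.** By (1), the columns of $W_t$ and $A_t^\top$ remain in the span of the columns of $W_0$ and $A_0^\top$. This span has dimension at most $d+k$. Fix an orthonormal basis for it, determined by the initialization. The final weights are then described by at most $(d+k)^2+p\lesssim d^2$ numbers, each bounded by $\Lambda$.

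Round each number to $O(b)$ bits, so that the weight vector moves by at most $2^{-b}/n$ in Euclidean norm. The law of the noisy weights changes by at most $1/n$ in total variation.

Let $R$ consist of the initialization and the rounded numbers. The initialization is independent of the data, so $I(R;z_1,\dots,z_n)\lesssim d^2b$. Apply Lemma B.1. ∎

## Appendix C. Proofs of Theorems 3.1 and 3.2

Put $\tau=\eta n$, so $1\le\tau\le\log n$ in both settings. We take $\Lambda=\exp(3(\log d)^{3/4})$.

**Lemma C.1 (Stability).** In both settings there is a constant $C$ such that, with high probability, for all $t\le T$,
$$\|a_t\|^2\le C\tau,\qquad\tfrac12I\preceq W_t^\top W_t\preceq C\tau I. \tag{13}$$

*Proof.* With high probability (3) holds, all inputs have $\|x_t\|^2=O(d)$, and $\sum_ty_t^2\le3T$. Write $f_t=a_t^\top W_tx_t$.

Both losses satisfy $\delta_t^2-2\delta_tf_t\le2y_t^2$. For the squared loss, the left side equals $y_t^2-f_t^2$. For the logistic loss, $\delta_t^2\le1$ and $-\delta_tf_t\le\sup_m m/(1+e^m)\le1/2$.

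Suppose (13) holds up to time $t$. For $r\le t$ and large $d$, we then have $\eta\|W_rx_r\|^2\le1/2$, so
$$\|a_{r+1}\|^2=\|a_r\|^2-2\eta\delta_rf_r+\eta^2\delta_r^2\|W_rx_r\|^2\le\|a_r\|^2+2\eta y_r^2-\tfrac12\eta\delta_r^2 .$$
Summing gives
$$\|a_{t+1}\|^2+\frac\eta2\sum_{r\le t}\delta_r^2\le C_1\tau,$$
where $C_1$ depends only on the number of passes. Each of the two sums arising from (7) therefore has trace $O(\tau^3d/n)=o(1)$. Hence, in operator norm,
$$W_{t+1}W_{t+1}^\top=W_0W_0^\top+a_{t+1}a_{t+1}^\top-a_0a_0^\top+o(1).$$
The largest eigenvalue is at most $2+C_1\tau$, and the $d$-th largest is at least $3/4-o(1)$. The induction closes with $C=C_1+2$. ∎

### C.1 Proof of Theorem 3.1

**Step 1: The inputs are spread.** We have $\|x\|^2=sd$, $\|\mathbb Exx^\top\|=s^2$, and $\|\operatorname{off}(xx^\top)\|_F^2=s(s-1)d^2$. For $B$ with zero diagonal, Cauchy–Schwarz gives
$$\mathbb E(x^\top Bx)^2\le d^2s^2\,\mathbb E\sum_{u,u'\in S}B_{uu'}^2\le s^4\|B\|_F^2 .$$

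**Step 2: Training is regular.** Conditions 1 and 2 follow from the hypotheses, Lemma C.1 and $|\delta_t|\le1$.

In the first pass, $x_t$ is independent of $v_t$, and $\|v_t\|\le C\tau$ with high probability. Since $\tau\le\sqrt{\log d}$, Markov's inequality gives $|v_t^\top x_t|\le(\log d)^{3/4}$ with probability $1-o(1)$, uniformly in $t$. On that event,
$$\delta_t^2\ge\tfrac14\exp\big(-2(\log d)^{3/4}\big)\ge1/\Lambda .$$
Markov's inequality for the number of exceptions gives condition 3.

**Step 3: There are few spurious cliques.** Let $\mathcal G$ be the graph joining two words whenever they occur together in a training document $S_i$. Call an $s$-clique of $\mathcal G$ *spurious* if it is not a training document.

If $Q$ is spurious, its pairs are covered by at most $\binom s2$ sets $Q_l=Q\cap S_{i_l}$, with distinct indices $i_l$ and $2\le|Q_l|\le s-1$. For a fixed $Q$ and a fixed cover, the probability that such documents exist is at most
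$$\prod_ln(s/d)^{|Q_l|}=O(d^{-\omega}),\qquad\omega=\sum_l(|Q_l|-\alpha)=\sum_{u\in Q}\ \sum_{l:\,u\in Q_l}\Big(1-\frac\alpha{|Q_l|}\Big).$$

We claim that each inner sum is at least $1$. Put $\beta=2-\alpha$. Every term is at least $\beta/2$. The sets containing $u$ cover $Q$, and there are at least two of them.

- If there are at least $2/\beta$ such sets, the claim is immediate.
- Otherwise, one of them has size at least $s\beta/2$. Its term is at least $1-4/(s\beta)\ge1-\beta/2$, and a second set supplies the remaining $\beta/2$.

Thus $\omega\ge s$. There are at most $d^s$ choices of $Q$ and $O(1)$ covers for each. The expected number of spurious cliques is therefore $O(1)$.

**Step 4: Decode the documents.** Let $\widehat{\mathcal G}$ join $u,u'$ when $\widehat H_{uu'}\ge d^{1-\kappa}$. Output a maximal family $\mathcal L$ of edge-disjoint $s$-cliques of $\widehat{\mathcal G}$, found greedily in time $d^{O(s)}$.

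Call a pair *corrupt* if $|\widehat H_{uu'}-H_{uu'}|\ge d^{1-\kappa}$. By Theorem 2.5, with high probability there are $\lesssim d^{-4\kappa}n$ corrupt pairs, which is $o(n)$. Since
$$H_{uu'}=d\sum_{i:\ u,u'\in S_i}w_i,$$
every edge of $\widehat{\mathcal G}$ that is not in $\mathcal G$ is corrupt.

Call a member of $\mathcal L$ *false* if it is not a training document. A false member either contains a corrupt pair or is spurious. By edge-disjointness and Step 3, there are $o(n)$ false members with high probability. In particular, $|\mathcal L|\le n+o(n)$.

Call $i$ *good* if $w_i\ge1/\Lambda$, the document $S_i$ shares no pair with another training document, and $S_i$ contains no corrupt pair. The expected number of documents sharing a pair is $O(n^2/d^2)=o(n)$. Each corrupt pair affects at most one of the other documents. So with high probability $n-o(n)$ indices are good.

A good document is a clique of $\widehat{\mathcal G}$, because $d/\Lambda\ge2d^{1-\kappa}$. If it is absent from $\mathcal L$, maximality forces it to share an edge with a member of $\mathcal L$, and that member must be false. Each false member blocks at most $\binom s2$ good documents. Hence $\mathcal L$ contains $n-o(n)$ training documents.

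**Step 5: Black-box adversaries fail.** Theorem 2.7(1) gives advantage $o(1)$. An adversary that outputs a list defines a membership test, which accepts when the challenge is on the list. A fresh document is accepted with probability at most $2n/\binom ds=o(1)$. A uniformly chosen training document is therefore also on the list with probability $o(1)$. ∎

### C.2 Proof of Theorem 3.2

Let $\mathcal E_t$ be the event that (13) holds up to time $t$, and let $q_t=v_t-v_\star$.

**Step 1: Regularity and the white-box attack.** Given the past, $\delta_t=q_t^\top x_t-\xi_t$ is a centered Gaussian with variance $1+\|q_t\|^2$. On $\mathcal E_t$ this variance lies between $1$ and $O(\log^2n)$. Gaussian tail bounds give $\max_t|\delta_t|\le\Lambda$ with high probability. Also $\Pr(\delta_t^2<1/\Lambda)\le\Lambda^{-1/2}$ for each $t$.

Together with Lemma C.1, this proves regularity. Part 3 follows from Theorem 2.7(2).

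**Step 2: The risk.** On $\mathcal E_t$, the matrix $K_t=W_t^\top W_t+\|a_t\|^2I$ satisfies $\frac12I\preceq K_t\preceq2C\tau I$. Moreover, $\mathbb E[\delta_tx_t\mid\text{past}]=q_t$. Expanding (2) and using Gaussian moments, on $\mathcal E_t$ we get
$$\mathbb E\big[\|q_{t+1}\|^2\mid\text{past}\big]\le\|q_t\|^2-2\eta\,q_t^\top K_tq_t+\Lambda\eta^2d\le(1-\eta)\|q_t\|^2+\Lambda\eta^2d .$$
Here $\Lambda$ absorbs the powers of $\tau$. Since the events $\mathcal E_t$ decrease,
$$\mathbb E\big[\|q_n\|^2\mathbf 1_{\mathcal E_n}\big]\lesssim e^{-\eta n}+\eta d\lesssim d/n .$$
Markov's inequality gives part 1.

**Step 3: The last step smooths the function.** Relabel the examples in the order in which they are used. Let $(x,\delta)$ be the input and residual at the last step, and let $v,q,K$ be the values just before that step.

Call the run *typical* if $\mathcal E_{n-1}$ holds, $\|x\|^2\le2d$, and $1/n\le|\delta|\le\Lambda$. This has probability $1-o(1)$. Set $R=v_n$ on typical runs, and otherwise draw $R$ independently and uniformly from $[0,1]^d$. By (2), $R\in[-n,n]^d$ for large $d$.

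Condition on the initialization and the first $n-1$ examples, and suppose that $\mathcal E_{n-1}$ holds. Given also $\delta$, the input $x$ is Gaussian with covariance $I-qq^\top/(1+\|q\|^2)$. Its density is at most $(1+\|q\|^2)^{1/2}\le n$.

For fixed $\delta$ in the typical range, consider the map $x\mapsto v_n$ given by (2), on the ball $\|x\|^2\le2d$. Its linear part has smallest singular value at least $\eta|\delta|/2$. Its quadratic part has Lipschitz constant at most
$$2\eta^2\delta^2\|v\|\sqrt{2d}\le\eta|\delta|/4 .$$
So the map is injective, and its inverse is Lipschitz with constant $4/(\eta|\delta|)\le4n^2$.

Averaging over $\delta$ and adding the atypical part, the conditional density of $R$ is at most $n(4n^2)^d+1$. The same bound holds when $\mathcal E_{n-1}$ fails. Mutual information is at most the expected divergence of the conditional law from any fixed law. Using the uniform law on $[-n,n]^d$,
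$$I(R;z_1,\dots,z_{n-1})\le\log\big((2n)^d\,(n(4n^2)^d+1)\big)=O(d\log n).$$

By Lemma B.1, an adversary given $R$ has advantage $O(\sqrt{d\log n/n})$ on the first $n-1$ examples. The last example contributes at most $1/n$. Finally, $R=v_n$ with probability $1-o(1)$, and knowing $v_n$ is equivalent to knowing $f_T$. This proves part 2. ∎
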